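# Weak Communities from Seed Sets, with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The random walk guarantee for seed set expansion requires a target community of very small conductance, and it loses a square root. We remove both limitations for seeds in the *core* of the target, at the price of examining a larger neighborhood.

Fix any $0<\lambda<\phi<1$. Suppose that the seeds lying in the $\lambda$-core of the target have at least a $1/\beta$ fraction of the target's volume. Starting from the seed set $S$, a deterministic algorithm explores volume $O(\mathrm{Vol}(S)(\beta\log\beta)^\theta)$, where

$$\theta=\ln\frac{1+\phi}{1-\phi}\Big/\ln\frac{1-\lambda}{1-\phi}.$$

It returns a set whose cutsize is at most $\phi$ times its volume. This set has conductance at most $\phi$ provided the graph has at least twice the explored volume, and it contains $S$ if $S$ lies in the core. For all rational $\lambda$ and $\phi$, no deterministic local algorithm has a smaller exponent than $\theta$.

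The result covers weak communities, whose conductance is close to 1. If every member has a fraction $\rho$ of its neighbors in the community, any seed set inside it expands to a set that keeps a fraction $(1-\epsilon)\rho$ of its volume internal, with exponent $O(\epsilon^{-1}\log(2/\rho))$.

**Keywords:** community finding, seed sets, graph conductance, local algorithms, query complexity

## 1. INTRODUCTION

We study the problem of growing a seed set $S$ into a community while reading only a small part of a graph. The seed is assumed to come from an unknown target community $C$, whose volume is at most about $\beta$ times that of $S$.

Andersen and Lang [3], building on Spielman and Teng [15], analyzed sweeps over a lazy random walk started from $S$. Their Theorem 1 finds a cut of conductance $\phi$ when

$$\phi(C)\le \frac{\phi^2}{32a\ln(16\beta)},$$

where $a$ measures the quality of the seed. Personalized PageRank gives a guarantee of the same form [2], now in almost linear time [10]. Kwok and Lau [9] and Oveis Gharan and Trevisan [14] removed the logarithm, obtaining conductance $O(\sqrt{\phi(C)/\epsilon})$ at volume $O(\mathrm{Vol}(C)^{1+\epsilon})$. Flow methods avoid the square root when the seed is a constant fraction of the target [4, 13], or when the target is well connected inside [13, 18].

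These guarantees concern targets of small conductance. Yet a small group in a huge graph is highly cohesive if each member has even one tenth of its links inside the group. Such a group can have conductance $0.9$, and the bounds above say nothing about it.

We treat every pair of conductances $\lambda<\phi$ at once, where $\lambda$ describes the target and $\phi$ the output. Section 2 shows that seeds in the $\lambda$-core of the target can be expanded by exploring volume about $\mathrm{Vol}(S)\beta^\theta$. The core contains most of $C$ when $\lambda\gg\phi(C)$. It is all of $C$ when every member has a fraction $1-\lambda$ of its neighbors in $C$. Section 3 shows that $\theta$ is the exact exponent for deterministic algorithms, for all positive rational parameters.

Call $1-\phi(A)$ the *retention* of $A$. Three cases of the result are as follows.

| target core | output | exponent $\theta$ |
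|---|---|---|
| retention $\rho$ | retention $(1-\epsilon)\rho$ | at most $1+\epsilon^{-1}\ln(2/\rho)$ |
| retention $\rho$ | retention $\rho(\rho/2)^\epsilon$ | at most $1+1/\epsilon$ |
| conductance $\lambda$ | conductance $(1+\epsilon)\lambda$ | at most $2+2/\epsilon$ |

Andersen and Lang note that their community need not contain the seed. Ours does whenever the seed lies in the core. For $\lambda\ge3/5$ we prove more: a single seed in the core can be placed in a *connected* community of conductance at most $\phi$.

### 1.1 Discussion of weak communities

A fixed-depth expansion can find a weak community, but slowly. Let $z=(1-\lambda)/(1-\phi)$. Unless it reaches retention $1-\phi$, the part of the core within distance $i$ of the seed grows by a factor $z$ at each step. Ball growing of this kind is standard for dense subgraphs [16]. Depth about $\ln\beta/\ln z$ therefore suffices, and the cost has exponent $\ln\Delta/\ln z$ in a graph of maximum degree $\Delta$. Our result replaces $\Delta$ by $(1+\phi)/(1-\phi)$, whatever the degrees are.

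Arguments based on eigenvalues also avoid $\Delta$, but they square the retention. The walk on the infinite $d$-regular tree has spectral radius about $2/\sqrt d$, while every finite set has retention below $2/d$. Andersen's local algorithm for dense subgraphs [1] works with an unnormalized density. It loses a factor $O(\log\Delta)$, and its running time depends on $\Delta$.

Our algorithm is a push-relabel process [7] in which the capacity of an edge grows with the height of the sending vertex. Capacities that depend on height come from the Capacity Releasing Diffusion of Wang et al. [18], where the growth is linear. Here it is geometric. The process resembles the weak inverse mean curvature flow [8, 12], and the proof borrows from elliptic equations the device of testing against a negative power of the solution. The final step is the usual reduction of density problems to minimum cuts [6].

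Two restrictions should be kept in mind. First, the explored volume and the output can be polynomially larger than the target, whereas walks keep both close to the target's size. Second, our condition on the seed differs from the escape probability condition of [3]. It holds for large seed sets and random seed sets, the two families treated there. Section 2.4 shows that some change of condition is necessary.

## 2. A FLOW METHOD WITH GROWING CAPACITIES

### 2.1 Notation

Graphs are simple, undirected and unweighted, with no isolated vertices. We write $d(u)$ for the degree of $u$, and $\mathrm{Vol}(A)=\sum_{u\in A}d(u)$. The set of edges leaving $A$ is $\partial(A)$. The number of edges inside $A$ is $e(A)$, and $e(A,A')$ counts the edges between disjoint sets. For nonempty $A$, let

$$\phi(A)=\frac{|\partial(A)|}{\mathrm{Vol}(A)}=1-\frac{2e(A)}{\mathrm{Vol}(A)}.$$

This is the usual conductance when $\mathrm{Vol}(A)\le\frac12\mathrm{Vol}(G)$.

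Given parameters $0\le\lambda<\phi<1$, we put

$$\rho=1-\lambda,\qquad \sigma=1-\phi,\qquad z=\frac\rho\sigma,\qquad \Lambda=\frac{1+\phi}{1-\phi},\qquad \theta=\frac{\ln\Lambda}{\ln z}.$$

The inequalities $1-1/x\le\ln x\le x-1$ give

$$\frac1\Lambda\ \le\ \frac{\ln(1+\phi)}{\ln\frac1{1-\phi}}\ \le\ \theta-1=\frac{\ln\frac{1+\phi}{1-\lambda}}{\ln\frac{1-\lambda}{1-\phi}}\ \le\ \frac{\phi+\lambda}{\phi-\lambda}.\tag{1}$$

### 2.2 Tokens and heights

The process has two parameters: a number $\eta$ whose reciprocal is a positive integer, and an integer $L\ge1$. Each vertex has a *height* $H(u)\in\{0,\dots,L\}$ and a *capacity*

$$h(u)=(1+\eta)^{H(u)}.$$

Seeds have height $L$, and all other vertices start at height 0. Let $h_{\max}=(1+\eta)^L$.

Mass travels in tokens of size $\eta$. Let $F(u,v)=-F(v,u)$ be the net mass that has moved from $u$ to $v$. We send $\lfloor h_{\max}/\eta\rfloor$ tokens out of $S$ across each edge of $\partial(S)$. Each token is followed until it stops, and only then is the next one sent. A token at $u$ repeatedly obeys the first rule that applies.

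1. If $u$ holds stopped mass less than $d(u)$, or if $H(u)=L$, the token stops at $u$.
2. If some neighbor $v$ has $H(v)<H(u)$ and $F(u,v)+\eta\le h(u)$, the token moves to such a neighbor.
3. Otherwise $H(u)$ increases by 1.

Heights never decrease and Rule 2 moves tokens downward. So the process terminates, and no token returns to $S$. The *explored set* is $U=\{u:H(u)>0\}$.

**Lemma 1.** *At termination the following hold.*

1. *$F(u,v)\le h(u)$ for every ordered pair of neighbors.*
2. *If $u,v$ are neighbors and $H(v)\ge H(u)+2$, then $F(v,u)\ge h(v)/(1+\eta)^2$.*
3. *If $H(u)<L$, then $\sum_vF(v,u)\le d(u)$.*
4. *$\mathrm{Vol}(U)\le\mathrm{Vol}(S)+h_{\max}|\partial(S)|$.*

**Proof.** The first claim holds whenever $F(u,v)$ increases, and $h(u)$ never decreases.

For the second, note that $(1+\eta)^i-\eta\ge(1+\eta)^{i-1}$ for $i\ge1$. If $v\in S$, then $F(v,u)\ge h_{\max}-\eta$, which suffices. Otherwise consider the last time $v$ was raised, from height $i=H(v)-1\ge1$. At that time $u$ was lower than $v$ and Rule 2 did not apply, so

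$$F(v,u)>(1+\eta)^i-\eta\ge h(v)/(1+\eta)^2.$$

Since then $u$ has stayed below $v$, so no token has moved from $u$ to $v$.

The net inflow at a vertex outside $S$ is the mass stopped there, so Rule 1 gives the third claim. Every vertex of $U\setminus S$ holds mass at least its degree, and the total mass is at most $h_{\max}|\partial(S)|$. This gives the fourth. □

### 2.3 How fast capacities can drop

If capacities drop sharply along many edges of a set, the lower endpoints receive more mass than they can pass on. The next lemma quantifies this for every set, with no assumption on its boundary.

**Lemma 2.** *Let $\gamma\ge1$ and $g=h^{1/\gamma}$. For an edge $e$, let $a_e\ge b_e$ be the values of $g$ at its endpoints. At termination, every vertex set $X$ satisfies*

$$\sum_{e\subseteq X}\left(a_e^\gamma b_e^{1-\gamma}+b_e\right)\le(1+\eta)^2\Big(\sum_{u\in X}d(u)g(u)+\mathrm{Vol}(X)\Big).$$

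**Proof.** Let $y=g/h=h^{1/\gamma-1}$ and $w=y-h_{\max}^{1/\gamma-1}$. Then $0\le w\le y\le1$, and $w$ vanishes at height $L$. By Lemma 1(3),

$$\sum_{u\in X}\ \sum_{v\sim u}\big(w(u)F(v,u)+g(u)\big)\le\mathrm{Vol}(X)+\sum_{u\in X}d(u)g(u).\tag{2}$$

We bound the left side edge by edge. An edge leaving $X$ from $u$ contributes at least $g(u)-w(u)h(u)\ge0$, by Lemma 1(1).

Now take an edge $e=\{u,v\}$ inside $X$ with $H(v)\ge H(u)$. Since $w(u)-w(v)=y(u)-y(v)$, it contributes

$$\big(h(u)+F(v,u)\big)\,y(u)+\big(h(v)-F(v,u)\big)\,y(v).$$

Both factors in parentheses are nonnegative, and their sum is $h(u)+h(v)$. If $H(v)\le H(u)+1$, then $y(v)\ge y(u)/(1+\eta)$. Otherwise Lemma 1(2) shows that the first factor is at least $(h(u)+h(v))/(1+\eta)^2$. In both cases the contribution is at least

$$\frac{(h(u)+h(v))\,y(u)}{(1+\eta)^2}=\frac{b_e+a_e^\gamma b_e^{1-\gamma}}{(1+\eta)^2}.$$

Substituting in (2) proves the lemma. □

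### 2.4 Good seed sets

Call $K$ a *$\lambda$-core* if, for every $T\subseteq K$, at least $\frac{1-\lambda}2\mathrm{Vol}(T)$ of the edges inside $K$ have an endpoint in $T$. Taking $T=K$ shows that a nonempty $\lambda$-core has $\phi(K)\le\lambda$. Each connected component of a $\lambda$-core is again a $\lambda$-core.

This notion is not new. It is a degree-normalized relative of the locally dense sets of Tatti and Gionis [17], and it coincides with the stable sets used by Li [11]. We prove the facts that we need.

**Lemma 3.** *Every set $C$ contains a $\lambda$-core $C_\lambda$ that includes all its other $\lambda$-cores. It is the largest maximizer, over $A\subseteq C$, of*

$$f_\lambda(A)=2e(A)-(1-\lambda)\mathrm{Vol}(A)=\lambda\mathrm{Vol}(A)-|\partial(A)|.$$

*Moreover,*

$$\lambda\mathrm{Vol}(C\setminus C_\lambda)\le|\partial(C)|\qquad\text{and}\qquad e(C)-e(C_\lambda)\le\tfrac{1-\lambda}2\mathrm{Vol}(C).$$

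**Proof.** Let $M$ be a maximizer of largest cardinality. For $T\subseteq M$, the inequality $f_\lambda(M\setminus T)\le f_\lambda(M)$ is exactly the core condition. If $K\subseteq C$ is a $\lambda$-core, its condition for $T=K\setminus M$ gives $f_\lambda(M\cup K)\ge f_\lambda(M)$, so $K\subseteq M$. Finally, both $\lambda\mathrm{Vol}(M)$ and $2e(M)$ are at least $f_\lambda(M)\ge f_\lambda(C)$. This gives the two bounds. □

We say that $S$ is *$(\lambda,\beta)$-good* for a nonempty set $C$ if

$$\mathrm{Vol}(C)\le\beta\,\mathrm{Vol}(S\cap C_\lambda).$$

The seed set may contain any number of other vertices, inside or outside $C$.

**Lemma 4 (Arbitrary seed sets).** *Suppose each edge inside $C$ can be divided between its endpoints so that every $u\in C$ receives at least $\frac{1-\lambda}2d(u)$ in total. Then $C_\lambda=C$. In particular, this holds if every vertex of $C$ has at least a fraction $1-\lambda$ of its neighbors in $C$.*

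**Proof.** Everything received by $T$ comes from edges with an endpoint in $T$. For the last statement, divide each edge equally. □

**Lemma 5 (Large seed sets).** *Suppose $\mathrm{Vol}(C)\le\beta_0\mathrm{Vol}(S)$ and $\mathrm{Vol}(S\cap C)\ge\frac34\mathrm{Vol}(S)$. If $\lambda>0$ and $\lambda\ge4\beta_0\phi(C)$, then $S$ is $(\lambda,2\beta_0)$-good for $C$.*

**Proof.** Lemma 3 gives $\mathrm{Vol}(C\setminus C_\lambda)\le\frac14\mathrm{Vol}(S)$, so $\mathrm{Vol}(S\cap C_\lambda)\ge\frac12\mathrm{Vol}(S)$. □

**Lemma 6 (Random seed sets).** *Let $\lambda>\phi(C)$ and $\delta=1-\phi(C)/\lambda$, and let $\Delta$ be the largest degree in $C$. Put each vertex of $C$ in $S$ independently with probability $q$. Then $S$ is $(\lambda,\frac2{q\delta})$-good for $C$ with probability at least $1-e^{-q\delta\mathrm{Vol}(C)/(8\Delta)}$.*

**Proof.** The variable $\mathrm{Vol}(S\cap C_\lambda)$ is a sum of independent terms in $[0,\Delta]$. Its mean is at least $q\delta\mathrm{Vol}(C)$ by Lemma 3. Apply the Chernoff bound for falling below half the mean. □

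For a weak community $\delta$ may be small, and it is better to sample by internal edges. By Lemma 3, an endpoint of a random edge inside $C$ lies in $C_\lambda$ with probability at least $1-\frac{1-\lambda}{1-\phi(C)}$.

The seed condition of [3] asks that the lazy walk from $S$ be outside $C$ after $T$ steps with probability at most $a\phi(C)T$. This condition alone cannot give more than a square root locally.

To see this, take a complete binary tree of arbitrarily large depth. Attach a path of $\ell$ vertices to the root and a path of $\ell^2$ vertices to one leaf. Let $C$ consist of the two paths, so that $\frac1{2\ell^2}\le\phi(C)\le\frac1{\ell^2}$. Let the seed be the free end of the short path. Until the walk reaches the root, its squared distance from the seed grows by $\frac12$ per step in expectation. It therefore escapes within $T$ steps with probability at most $T/(2\ell^2)$, and the condition holds with $a=1$.

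Now consider a nonempty set that stays above the leaves and contains $i$ tree vertices. It has cutsize at least $\max(i,1)$ and volume at most $3i+2\ell$. Its conductance is thus at least $1/(2\ell+3)=\Omega(\sqrt{\phi(C)})$.

### 2.5 Communities from a seed set

**Theorem 1.** *Given a seed set $S$, choose $0\le\lambda<\phi<1$, $\beta\ge1$, and $\eta$ with $1/\eta$ a positive integer. Put*

$$\gamma=\ln\frac{1+\phi+8\eta}{1-\phi}\Big/\ln\frac{1-\lambda}{1-\phi},\qquad B=\frac{9\gamma\beta}{\eta(1-\phi)},\qquad W=3B^\gamma\,\mathrm{Vol}(S).$$

*Run the process with the least $L$ for which $h_{\max}\ge B^\gamma$. Let $U$ be the explored set, and let $U_\phi$ be its largest $\phi$-core. Then $\mathrm{Vol}(U)\le W$, and the following hold for every $C$ for which $S$ is $(\lambda,\beta)$-good.*

1. *There is a set $A$ with $S\cap C_\lambda\subseteq A\subseteq U\cap C_\lambda$ and $\phi(A)\le\phi$.*
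2. *Two minimum cut computations on $U$ find a nonempty $A'\subseteq U$ with $\phi(A')\le\phi$. If $S\subseteq C_\lambda$, then $A'$ contains $S$.*
3. *If $\lambda\ge3/5$, then $\mathrm{Vol}\big((S\cap C_\lambda)\setminus U_\phi\big)<\mathrm{Vol}(C)/\beta$.*

*For fixed $\lambda,\phi$ and $\beta\ge3$, the choice $\eta=1/\lceil\ln\beta\rceil$ gives $W=O(\mathrm{Vol}(S)(\beta\ln\beta)^\theta)$. The values $\phi(\cdot)$ above are conductances in the usual sense whenever $\mathrm{Vol}(G)\ge2W$.*

**Proof.** We have $h_{\max}\le2B^\gamma$, so Lemma 1(4) gives $\mathrm{Vol}(U)\le W$. Also $\theta\le\gamma\le\theta+8\eta/\ln z$. With the stated choice of $\eta$, we get $B=O(\beta\ln\beta)$ and $B^{\gamma-\theta}=O(1)$.

We first turn Lemma 2 into a linear inequality. The tangent to the convex function $s\mapsto s^\gamma$ at $s=z$ gives, for all $a,b>0$,

$$a^\gamma b^{1-\gamma}+b\ge\alpha a-\mu b,\qquad\text{where }\alpha=\gamma z^{\gamma-1},\quad\mu=(\gamma-1)z^\gamma-1.\tag{3}$$

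By (1), $\mu\ge(\theta-1)\Lambda-1\ge0$. Since $z^\gamma=(1+\phi+8\eta)/\sigma$, we also have

$$\mu<\frac{10\gamma}\sigma,\qquad \frac\sigma2(\alpha z-\mu)=\frac\sigma2(z^\gamma+1)=1+4\eta.\tag{4}$$

If $\lambda\ge3/5$, then $\mu\ge\alpha$. Indeed, in this case $x=z^{\gamma-1}=(1+\phi+8\eta)/(1-\lambda)$ is at least 4, and $(\gamma-1)(z-1)\ge(\gamma-1)\ln z=\ln x$. Hence

$$\mu-\alpha=x\big((\gamma-1)(z-1)-1\big)-1\ge4(\ln4-1)-1>0.\tag{5}$$

We prove claims 1 and 3 together. Write $K=C_\lambda$ and $k=\mathrm{Vol}(C)$. For claim 1, suppose that no such $A$ exists, and let $D=\emptyset$. For claim 3, let $D=U_\phi$. In both cases put

$$X=K\setminus D,\qquad g=h^{1/\gamma},\qquad T_s=\{u\in X:g(u)>s\}.$$

With $a_e,b_e$ as in Lemma 2, define

$$\Phi=\sum_{u\in X}d(u)g(u)=\int_0^\infty\mathrm{Vol}(T_s)\,ds,\qquad J=\int_0^\infty e(T_s,K\cap D)\,ds,$$

$$P=\sum_{e\subseteq X}a_e=\int_0^\infty\big(e(T_s)+e(T_s,X\setminus T_s)\big)\,ds,\qquad Q=\sum_{e\subseteq X}b_e=\int_0^\infty e(T_s)\,ds.$$

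Apply the core condition of $K$ to each $T_s$ and integrate. This gives

$$P+J\ge\frac{z\sigma}2\,\Phi.\tag{6}$$

For $s\ge1$ we have $T_s\subseteq U$, and we claim that

$$e(T_s)+e(T_s,K\cap D)\le\frac\sigma2\mathrm{Vol}(T_s).$$

In the case of claim 1, a nonempty $T_s$ contains $S\cap K$, because $g$ is largest on $S$. The inequality then follows from our supposition. In the case of claim 3, it follows from $f_\phi(D\cup T_s)\le f_\phi(D)$.

For $s<1$, the left side is at most $e(K)\le k/2$. Integrating over $s$ gives

$$Q+J\le\frac\sigma2\,\Phi+\frac k2.\tag{7}$$

Since $\alpha,\mu\ge0$, the relations (4), (6) and (7) yield

$$\alpha P-\mu Q\ge(1+4\eta)\Phi+(\mu-\alpha)J-\frac{\mu k}2.$$

The middle term is nonnegative: $J=0$ for claim 1, and (5) applies for claim 3. On the other hand, Lemma 2, (3) and $\eta\le1$ give

$$\alpha P-\mu Q\le(1+\eta)^2(\Phi+k)\le(1+3\eta)\Phi+4k.$$

Therefore $\eta\Phi\le(4+\mu/2)k<9\gamma k/\sigma$, which says that $\Phi<Bk/\beta$. But $g\ge B$ on $S$, so $\Phi\ge B\,\mathrm{Vol}(S\cap X)$. We conclude that

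$$\mathrm{Vol}(S\cap X)<k/\beta.$$

With $D=U_\phi$, this is claim 3. With $D=\emptyset$, it contradicts the goodness of $S$ and so proves claim 1.

For claim 2, join a source to each $u\in U$ with capacity $\phi d(u)$. Give graph edges capacity 1, and merge all vertices outside $U$ into a sink. The cut with source side $A'\subseteq U$ costs $\phi\mathrm{Vol}(U)-f_\phi(A')$.

First force $S$ onto the source side, and return the optimal set if $f_\phi(A')\ge0$. By claim 1, this succeeds when $S\subseteq C_\lambda$. If it fails, drop the constraint and return the largest optimal source side, which is $U_\phi$. This set is nonempty, because claim 1 supplies a nonempty set with $f_\phi\ge0$. Being a $\phi$-core, it satisfies $\phi(U_\phi)\le\phi$. □

A set containing the seed could owe its low conductance to an unrelated component, a concern raised in [3]. Claim 3 addresses this for weak communities. Every component of $U_\phi$ has conductance at most $\phi$, so we may keep only the components that meet $S$. If $S$ is a single good vertex, claim 3 puts it in $U_\phi$, and its component is a connected community. For a larger good seed set, running with $\beta/\delta$ in place of $\beta$ captures all but a $\delta$ fraction of the volume of $S\cap C_\lambda$.

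## 3. LOWER BOUNDS

### 3.1 The query model

A *local algorithm* is given only $S,\lambda,\phi$ and $\beta$. It may ask for the degree or the $i$th neighbor of any vertex it has seen, and initially it has seen $S$. It is promised that $S$ lies in a $\lambda$-core of volume at most $\beta\mathrm{Vol}(S)$. It must output a nonempty set $A$ of vertices it has seen, with $\phi(A)\le\phi$. Theorem 1 solves this problem with $O(W)$ queries.

**Theorem 2.** *Fix rational $0<\lambda<\phi<1$. There is a constant $c$ such that the following hold for every $\beta=cz^t$ with $t$ a positive integer, on graphs of bounded degree and arbitrarily large volume.*

1. *Every deterministic local algorithm needs $\Omega(\mathrm{Vol}(S)\beta^\theta)$ queries in the worst case, for infinitely many seed set sizes.*
2. *Every randomized local algorithm with success probability at least $1/2$ needs $\Omega(\beta^{\theta-1})$ queries in the worst case.*

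*The constants depend only on $\lambda$ and $\phi$. If $z$ and $\Lambda$ are integers, $S$ can be a single vertex.*

### 3.2 Hiding a community

**Proof.** Choose a positive integer $p$ for which $j=zp$ and $d=\Lambda p$ are integers. Then $p<j<d$, and

$$\frac p{p+d}=\frac\sigma2,\qquad\frac j{p+d}=\frac\rho2.\tag{8}$$

Fix any integer $n\ge1$. We build a graph $G_0$ from the complete $d$-ary tree of depth $t$. Replace each node at depth $i$ by a *bundle* of $np^{t-i}$ vertices, and let $S$ be the root bundle. Split each bundle at depth less than $t$ into groups of $p$ vertices, and join its $r$th group to the $r$th vertex of each child bundle.

Below each vertex at depth $t$, hang a complete $d$-ary tree of any depth greater than

$$N=nd^t=|S|\Lambda^t.$$

No leaf can be reached with $N$ queries. Every other vertex has $d$ edges going down and at most $p$ going up.

Let $A$ be a nonempty set with no leaves, and charge each edge inside $A$ to its lower endpoint. By (8), each vertex is charged at most a fraction $\sigma/2$ of its degree. A highest vertex of $A$ is charged nothing. Hence

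$$\phi(A)>\phi.\tag{9}$$

At each bundle of depth less than $t$, select $j$ of the $d$ children uniformly and independently. Call a bundle *chosen* if it is reached from the root through selected children. A bundle at depth $t$ is chosen with probability $(j/d)^t$. The total number of vertices in chosen bundles is

$$\sum_{i=0}^tj^i\,np^{t-i}=|S|\sum_{i=0}^tz^i=O(|S|z^t).\tag{10}$$

Mark $j$ downward edges at every nonleaf vertex. At depth less than $t$, these are its edges into selected bundles. At other depths, they are its first $j$ downward edges.

To *cut* an edge, delete it and make two replacements, in the same positions of the adjacency lists. Join its upper endpoint to one vertex of a new clique on $m=\lceil1/\lambda\rceil$ vertices. Join its lower endpoint to a new vertex of degree one. Cutting preserves the degrees of the original vertices and adds no edges between them. So (9) remains true for sets of original nonleaf vertices.

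Suppose that $K_0\supseteq S$ is a set of original nonleaf vertices, and that each marked edge going down from $K_0$ either ends in $K_0$ or has been cut. Let $C$ consist of $K_0$ and the cliques created by those cuts. Give each vertex of $K_0$ its $j$ marked edges or their replacements. Divide the clique edges equally, so that each clique vertex receives $(m-1)/2\ge\rho m/2$. By (8) and Lemma 4, $C$ is a $\lambda$-core. Its volume is at most $(p+d+jm^2)|K_0|$.

For claim 1, run the deterministic algorithm on $G_0$ for at most $N$ queries. Call an edge *revealed* if a neighbor query returned it from either end. Let $K_0$ be the set of vertices reached from $S$ by descending along revealed marked edges.

The vertices of $K_0$ at depth at most $t$ lie in chosen bundles. Each deeper one is the lower endpoint of a revealed edge below a chosen bundle of depth $t$. The expected number of these is at most

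$$N(j/d)^t=|S|z^t.$$

Together with (10), this shows that some selection has $|K_0|=O(|S|z^t)$. Fix it, and cut every unrevealed marked edge going down from $K_0$.

The resulting graph satisfies the promise with $\beta=cz^t$, for a constant $c$. It gives the same answers to the queries made. If the algorithm stops within $N$ queries, its output is therefore wrong by (9). Finally, $N=|S|(\beta/c)^\theta$ and $\mathrm{Vol}(S)=d|S|$.

For claim 2, let $K_0$ be the union of the chosen bundles, and cut the marked edges going down from its vertices at depth $t$. By (10), the promise again holds if $c$ is large enough.

Fix the algorithm's random bits, and let it make $N'\le N$ queries. Each edge revealed in its run on $G_0$ is cut with probability at most $(j/d)^t$. If none is cut, its run on the new graph is the same, and it fails by (9). Success with probability $1/2$ therefore requires

$$N'\ge\tfrac12(d/j)^t=\tfrac12(\beta/c)^{\theta-1}.$$

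When $z$ and $\Lambda$ are integers, we may take $p=n=1$, which gives $|S|=1$. □

Theorems 1 and 2 determine the deterministic query complexity up to a factor $O(\log^\theta\beta)$. We have not determined the exact exponent for randomized algorithms.

## 4. FAST IMPLEMENTATION

The process reads the adjacency lists of the vertices in $U$ and the degrees of their neighbors. This takes $O(W)$ queries.

To apply Rule 2 quickly, keep a pointer into each adjacency list as in [7], and reset it when the vertex is raised. An edge from $u$ to $v$ that is ineligible stays ineligible until $u$ is raised. This is because heights only increase, and $F(u,v)$ can decrease only after $v$ has become higher than $u$. All scans together take $O(LW)$ steps.

There are at most $W/\eta$ tokens and at most $LW$ raises. The number of moves a token makes under Rule 2 is at most $L$ plus the number of raises it causes. Since $L=O(\eta^{-1}\log W)$, the process takes

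$$O(\eta^{-2}\,W\log W)$$

arithmetic and dictionary operations.

The two minimum cut problems have $O(W)$ edges. When $\phi$ is rational with denominator polynomial in $W$, they can be solved deterministically in time $W^{1+o(1)}$ [5].

### 4.1 Choosing parameters

For weak communities, the choice $\eta=1$ gives bounds that are explicit in $\rho$.

**Corollary 1.** *Suppose every vertex of $C$ has at least a fraction $\rho$ of its neighbors in $C$. Let $S\subseteq C$ be any nonempty set with $\mathrm{Vol}(C)\le\beta\mathrm{Vol}(S)$, and let $0<\sigma<\rho$. The algorithm finds a superset of $S$ with retention at least $\sigma$, inside an explored set of volume at most*

$$3\,\mathrm{Vol}(S)\left(\frac{9\gamma\beta}\sigma\right)^\gamma,\qquad\text{where }\gamma\le1+\frac{\ln(10/\rho)}{\ln(\rho/\sigma)}.$$

**Proof.** Lemma 4 gives $C_\lambda=C$ for $\lambda=1-\rho$. Apply Theorem 1 with $\phi=1-\sigma$ and $\eta=1$, and note that $z^{\gamma-1}=(9+\phi)/\rho\le10/\rho$. □

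Taking $\sigma=(1-\epsilon)\rho$ gives $\gamma\le1+\epsilon^{-1}\ln(10/\rho)$. Taking $\sigma=\rho(\rho/10)^\epsilon$ gives $\gamma\le1+1/\epsilon$, however weak the community is.

For strong communities, fix $\epsilon>0$ and let $\phi=(1+\epsilon)\lambda\le\frac12$. Choose $1/\eta=\lceil\ln(e\beta/\lambda)/(\epsilon\lambda)\rceil$. Inequality (1) and $\ln z\ge\epsilon\lambda$ give $\gamma\le2+2/\epsilon+8/\ln(e\beta/\lambda)$. Hence a $(\lambda,\beta)$-good seed set yields $\phi(A')\le(1+\epsilon)\lambda$ within explored volume

$$O_\epsilon\!\left(\mathrm{Vol}(S)\Big(\frac\beta\lambda\ln\frac{e\beta}\lambda\Big)^{2+2/\epsilon}\right).$$
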